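# When Is One-Bit Threshold Access Free? The Exact Variance Penalty of a Model Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Plaud et al. (2026) estimate the proper-score risk of a classifier from one threshold query per example, at the price of an additive variance penalty. Their estimator ignores the inputs, although the evaluator holds them and the hidden scores are a function of them. We ask how much of the penalty is unavoidable when the classifier belongs to a known class $\mathcal F$. We determine the limiting minimax penalty exactly, for every class and every budget of $k$ queries per example. It vanishes if and only if $\mathcal F$ is agnostically learnable with lists of size $2^k$. With i.i.d. thresholds, it vanishes if and only if $\mathcal F$ is agnostically learnable in the ordinary sense. When one query carries no penalty, a single label-blind pass also reproduces the sample average of any smooth loss, and the parameter fitted by Temperature Scaling, up to $o(N^{-1/2})$.

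## 1 Introduction

Proper scoring rules are the standard way to grade a probabilistic classifier (Gneiting and Raftery, 2007), and computing them normally requires its predicted probabilities.

Plaud et al. (2026) study interfaces that hide these probabilities. For each labeled example $(X_i,Y_i)$, the evaluator picks a threshold $t$ and learns only the bit $Q_t(X_i)=\mathbf 1\{f(X_i)\ge t\}$. Drawing the thresholds at random gives an unbiased estimate of the risk, whose variance exceeds that of the probability-access estimate by $J/N$. For the Brier score, their $J$ can be as large as $1/3$.

Their procedures use $X_i$ only to place the query. Yet the same function $f$ produces all the scores, so the answers on some examples may show where to put the thresholds on others. We therefore ask: *if $f$ is known to lie in a class $\mathcal F$, what is the smallest achievable penalty, and for which classes is it zero?*

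One might expect a zero penalty exactly when $f$ can be learned. The true condition is weaker. It suffices to narrow each score down to two candidates, because the query can then choose between them. The converse also holds, even for classes that encode information about one score in the low-order digits of others.

The paper makes three contributions.

- We give an exact formula for the limiting minimax penalty of an arbitrary class, with $k$ queries per example. An unbiased two-stage evaluator attains it, and no biased or fully adaptive evaluator does better (Section 4.1).
- We show that the penalty vanishes exactly for the classes that are learnable with lists of size $2^k$. For i.i.d. thresholds, the list size drops to one (Section 4.2).
- For every class on which one query is free, we give a query scheme that depends on neither the labels nor the loss. It yields a one-bit Temperature Scaling that agrees with the standard one to first order (Section 4.3).

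## 2 Background and Related Work

Let $(X,Y)\sim\mathcal D$ with $Y\in\{0,1\}$, and let $S=f(X)$. For a scoring rule $\phi$, write $R_\phi(f)=\mathbb E[\phi(S,Y)]$ and $\widehat R_{\rm full}=N^{-1}\sum_i\phi(S_i,Y_i)$.

### 2.1 Proper Scores from Threshold Queries

Plaud et al. (2026, Theorem 2) draw the thresholds independently from a density $g$ and obtain

$$\operatorname{Var}(\widehat R_{\rm 1bit})=\operatorname{Var}(\widehat R_{\rm full})+J_{\phi,g}/N. \tag{1}$$

This describes one estimator and comes with no lower bound. For Temperature Scaling they build an unbiased centered objective, and they assess its minimizer empirically.

We borrow their centering device. For a Lipschitz function $u$, an anchor $s_0$ and a threshold $T\sim g$, the *anchored estimator* is

$$u(s_0)+\frac{u'(T)}{g(T)}\big(\mathbf 1\{s\ge T\}-\mathbf 1\{s_0\ge T\}\big). \tag{2}$$

If $g\ge g_0>0$ between $s_0$ and $s$, direct integration shows that it has mean $u(s)$ and variance at most $\operatorname{Lip}(u)^2|s-s_0|/g_0$.

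### 2.2 Estimation from Comparisons

One comparison per subject is known in statistics as current status data. Efficient estimation, the use of covariates and the choice of thresholds have been studied there (van der Laan and Robins, 1998; Jewell et al., 2006; Lewbel et al., 2011). That theory works under regularity conditions on the conditional law of the hidden variable. Our scores are deterministic given the inputs, and our guarantees are uniform over an arbitrary class.

Unbiased one-bit encoding of a single number is studied by Ben-Basat et al. (2021) and Jiang et al. (2026). Our formula reduces evaluation over any class to this scalar problem.

Threshold queries can also locate individual values, either by repeating an input (Carlini et al., 2024) or across inputs, as in contextual search (Liu et al., 2021). The latter predicts the value at a new input before querying it. Our results cover classes for which this is impossible.

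### 2.3 List Learning

An $r$-list predictor returns $r$ values and pays the distance from the target to the nearest one. A class is *agnostically $r$-list learnable* if a learner producing such predictors can come within any $\varepsilon$ of the best absolute error in the class, with a distribution-free sample size. The case $r=1$ is ordinary agnostic learnability.

A sequence $x_1,\dots,x_D$ is *$(\gamma,r)$-fat-shattered* if one can place $r$ cut points at each $x_j$, spaced at least $2\gamma$ apart, with the following property. Each of the $(r+1)^D$ ways of choosing one resulting interval per input is realized by some $f\in\mathcal F$, with margin $\gamma$ from the cuts. We use the following theorem.

> **Fact** (Pabbaraju and Sarmasarkar, 2024, Theorem 1). A class of $[0,1]$-valued functions is agnostically $r$-list learnable if and only if, for every $\gamma>0$, its $(\gamma,r)$-fat-shattered sequences have bounded length.

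## 3 Problem Setup and the Minimax Penalty

The input space $\mathcal X$ is countable, as a set of prompts is. This assumption serves only to avoid measurability questions. Scores lie in a nondegenerate compact interval $I\subseteq[0,1]$, and $\mathcal F$ is any nonempty set of functions $\mathcal X\to I$.

Write $\phi_y=\phi(\cdot,y)$. We assume that the weight function $w$ of the scoring rule is continuous and positive on $I$, where $\phi_0'(s)=sw(s)$ and $\phi_1'(s)=-(1-s)w(s)$. Each $\phi_y$ is then Lipschitz and strictly monotone. This covers the Brier score on $[0,1]$ and the Log-loss with bounded logits.

A *$k$-query evaluator* knows $\mathcal F$, sees $N$ i.i.d. examples, and has a random seed. It asks threshold queries adaptively and in any order, at most $k$ per example, and returns an estimate $\widehat R$. Its penalty and the minimax penalty are

$$J_N(\widehat R;f,\mathcal D):=N\,\mathbb E\big[(\widehat R-R_\phi(f))^2\big]-\operatorname{Var}\phi(S,Y),$$

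$$J^\star_{N,k}(\mathcal F):=\inf_{\widehat R}\ \sup_{f\in\mathcal F,\ \mathcal D}J_N(\widehat R;f,\mathcal D).$$

For the estimator in Equation 1, $J_N=J_{\phi,g}$. Taking $\mathcal D$ to be a point mass shows that $J^\star_{N,k}\ge0$. We say that $k$ queries are *free* on $\mathcal F$ if $J^\star_{N,k}(\mathcal F)\to0$.

## 4 Theoretical Results

### 4.1 The Exact Variance Penalty

The formula combines a combinatorial property of the class with the cost of encoding one number.

**Shattered Score Sets.** A nonempty finite set $A\subset I$ is *$\gamma$-shattered* if, for every $D$, there are inputs $x_1,\dots,x_D$ such that

$$\forall h\in A^D\quad\exists f\in\mathcal F:\quad \max_j|f(x_j)-h_j|\le\gamma.$$

Inputs may repeat, so every attained score forms a $\gamma$-shattered singleton. We call $A$ *shattered* if it is $\gamma$-shattered for all $\gamma>0$. The family of shattered sets, $\operatorname{Sh}(\mathcal F)$, is closed under taking nonempty subsets.

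**The Cost of One Number.** A *$k$-query code* draws a random partition of $\mathbb R$ into at most $2^k$ intervals, together with an output value for each. On input $z$, it returns the value $\xi(z)$ of the interval containing $z$. For a nonempty finite $B\subset\mathbb R$, let

$$V_k(B):=\inf\Big\{\max_{z\in B}\operatorname{Var}\xi(z)\ :\ \mathbb E\,\xi(z)=z\ \text{ for all }z\in B\Big\}.$$

> **Theorem 1 (Exact Minimax Penalty).** For every class $\mathcal F$ and every $k\ge1$,
> $$\lim_{N\to\infty}J^\star_{N,k}(\mathcal F)=J_k(\mathcal F):=\max_{y\in\{0,1\}}\ \sup_{A\in\operatorname{Sh}(\mathcal F)}V_k\big(\phi_y(A)\big).$$
> The limit is attained by two-stage evaluators that satisfy $\mathbb E[\widehat R\mid\text{data}]=\widehat R_{\rm full}$ for every $f:\mathcal X\to I$, even one outside $\mathcal F$.

Appendices B.1–B.3 contain the proof. For the upper bound, we cover the possible score vectors by only $\exp(O(\log^2N))$ sequences of lists, each list being a shattered set. A vanishing fraction of the examples selects one sequence. Each remaining example is then queried with a nearly optimal code for its list.

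For the lower bound, the difficulty is that shattering is approximate. The deviations $f(x_j)-h_j$ may encode all of $h$, as in the examples of Bartlett et al. (1996), and adaptive thresholds can read such deviations. We show that this side channel does not even change the constant.

**Remark.** For one query, Lemma 1 gives

$$V_1(B)=\sup_{\mu}\left\{\Big(\int\sqrt{F_\mu(t)(1-F_\mu(t))}\,dt\Big)^2-\operatorname{Var}(\mu)\right\}, \tag{3}$$

where $\mu$ ranges over the laws on $B$ and $F_\mu$ is the distribution function. This scalar functional is familiar from optimal design and one-bit compression (Jewell et al., 2006; Jiang et al., 2026), and we do not claim it as new.

### 4.2 When Threshold Access Is Free

Call a one-query evaluator *$g$-passive* if its thresholds are i.i.d. with density $g$ and independent of the data. It may still use the inputs to form its estimate. This is the design that Plaud et al. use for proper scores.

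> **Theorem 2 (Free Evaluation and List Learning).**
> 1. $k$ queries are free on $\mathcal F$ if and only if $\mathcal F$ is agnostically $2^k$-list learnable.
> 2. Let $I\subset(0,1)$, and let $g$ be a density on $(0,1)$ bounded away from zero. The minimax penalty over $g$-passive evaluators tends to zero if and only if $\mathcal F$ is agnostically learnable.

Appendix B.4 proves both parts. Part 2 covers the Uniform and $\mathrm{Beta}(1/2,1/2)$ proposals. On a class that is $2$-list learnable but not learnable, no post-processing of those queries removes the penalty, whereas a two-stage design does.

### 4.3 Temperature Scaling without a Penalty

The thresholds behind Theorem 1 depend on the label and on the loss, and they exploit the monotonicity of $\phi_y$. Recalibration needs more. Temperature Scaling minimizes the average Log-loss $\ell_\alpha(S,Y)$ of the prediction $\sigma(\alpha\sigma^{-1}(S))$, where $\sigma$ is the sigmoid. One set of queries must serve all $\alpha$, and $\partial_\alpha\ell_\alpha$ is not monotone in the score.

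For $\varphi:I\times\{0,1\}\to\mathbb R$ continuously differentiable in $s$, write

$$\|\varphi\|=\sup|\varphi|+\sup|\partial_s\varphi|,\qquad P_N\varphi=\frac1N\sum_i\varphi(S_i,Y_i).$$

> **Theorem 3 (One Pass for All Smooth Losses).** Let $\mathcal F$ be agnostically $2$-list learnable. There are numbers $\varepsilon_N\to0$ and a two-stage one-query scheme, whose thresholds do not depend on the labels, with the following properties.
> 1. It yields a linear functional $\widehat P_N$ such that, for every $f\in\mathcal F$, every dataset and every $\varphi$,
> $$N\,\mathbb E\big[(\widehat P_N\varphi-P_N\varphi)^2\mid\text{data}\big]\le\varepsilon_N\|\varphi\|^2.$$
> 2. Let $I\subset(0,1)$, $f\in\mathcal F$ and $\mathbb P(S\ne1/2)>0$. If $\widehat\alpha_{\rm 1bit}$ and $\widehat\alpha_{\rm full}$ minimize $\widehat P_N\ell_\alpha$ and $P_N\ell_\alpha$ over a compact interval, then
> $$\sqrt N\,(\widehat\alpha_{\rm 1bit}-\widehat\alpha_{\rm full})\to0\quad\text{in probability}.$$

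The proof, in Appendix B.5, gives up exact unbiasedness. It controls the bias by selecting lists that miss only $o(\sqrt N)$ scores. By Part 2, the one-bit estimate inherits any $\sqrt N$ limit law of the probability-access estimate.

## 5 Worked Examples

**Routed Experts.** Let $\mathcal X$ be infinite and fix an embedding $e:\mathcal X\to\mathbb R^d$. Let $\mathcal F_r$ consist of the functions

$$f(x)=\sigma\big(\langle\theta_{j(x)},e(x)\rangle+b_{j(x)}\big),$$

clipped to $I$. The $r$ experts are unknown, and the router $j:\mathcal X\to\{1,\dots,r\}$ is arbitrary.

Constant experts show that every score set of size at most $r$ is shattered. No larger set is. Indeed, given $r$ cuts at each of $D$ inputs, one expert realizes only polynomially many interval patterns, one per face of a hyperplane arrangement. So $\mathcal F_r$ realizes at most $r^D\operatorname{poly}(D)$ patterns, which is less than $(r+1)^D$ for large $D$. Hence $k$ queries are free exactly when $r\le2^k$.

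**Three Experts.** Let $B$ have three points with gaps $a$ and $b$, and let $\mu$ put masses $p$ and $p'$ on the outer points. The expression in Equation 3 equals

$$2ab\Big(\sqrt{pp'(1-p)(1-p')}-pp'\Big)\le2ab\sqrt{pp'}\big(1-2\sqrt{pp'}\big)\le\frac{ab}4,$$

with equality at $p=p'=1/4$. Thus $V_1(B)=ab/4$, in agreement with the value $1/16$ found by Ben-Basat et al. (2021) for $\{0,\frac12,1\}$. For the Brier score on $[0,1]$, the worst-case penalties are as follows.

| Class | Uniform-threshold estimator of Plaud et al. | Optimal limit $J_1$ |
|---|---|---|
| One expert (learnable) | $1/3$ | $0$ |
| Two experts (not learnable) | $1/3$ | $0$ |
| Three experts | $1/3$ | $1/16$ |

For the Log-loss with logits in $[-L,L]$, each $\phi_y$ has a range of length $L$. The optimal limits are then $0$, $0$ and $L^2/16$.

## 6 Discussion and Conclusion

The variance cost of threshold access is a property of the model class. To first order, it is the cost of encoding one loss value from the hardest score set that the class shatters. All other structure can be learned from a vanishing fraction of the examples.

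The results also bear on what a one-query limit conceals. On a $2$-list learnable class, the scheme of Theorem 3 locates all but a vanishing fraction of the individual scores to vanishing error. It does so even when the score of a fresh input cannot be predicted.

## References

- Alon, N., Hanneke, S., Holzman, R., and Moran, S. (2021). A theory of PAC learnability of partial concept classes. *FOCS*.
- Barnes, L. P., Han, Y., and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 21.
- Bartlett, P. L., Long, P. M., and Williamson, R. C. (1996). Fat-shattering and the learnability of real-valued functions. *JCSS*, 52.
- Ben-Basat, R., Mitzenmacher, M., and Vargaftik, S. (2021). How to send a real number using a single bit (and some shared randomness). *ICALP*.
- Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. IHP Probab. Statist.*, 42.
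- Carlini, N., et al. (2024). Stealing part of a production language model. *ICML*.
- Charikar, M., and Pabbaraju, C. (2023). A characterization of list learnability. *STOC*.
- Gill, R. D., and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1.
- Gneiting, T., and Raftery, A. E. (2007). Strictly proper scoring rules, prediction, and estimation. *JASA*, 102.
- Jewell, N. P., van der Laan, M. J., and Shiboski, S. (2006). Choice of monitoring mechanism for optimal nonparametric functional estimation for binary data. *Int. J. Biostatistics*, 2.
- Jiang, T., Gao, M., and Cai, S. (2026). Exact minimax one-bit unbiased compression: heavy-tail necessity and finite-randomness approximation. arXiv:2609.27860.
- Kerr, D., and Li, H. (2007). Independence in topological and C\*-dynamics. *Math. Ann.*, 338.
- Lewbel, A., McFadden, D., and Linton, O. (2011). Estimating features of a distribution from binomial data. *J. Econometrics*, 162.
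- Liu, A., Paes Leme, R., and Schneider, J. (2021). Optimal contextual pricing and extensions. *SODA*.
- Montanari, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 19.
- Pabbaraju, C., and Sarmasarkar, S. (2024). A characterization of list regression. arXiv:2409.19218.
- Plaud, R., Saillenfest, A., Labeau, M., Bonald, T., and Waegeman, W. (2026). Evaluating and recalibrating probabilistic classifiers from one-bit threshold queries. arXiv:2609.05125.
- Raghavendra, P., and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.
- van der Laan, M. J., and Robins, J. M. (1998). Locally efficient estimation with current status data and time-dependent covariates. *JASA*, 93.

## Appendix A: Limitations

The results are asymptotic in $N$ for a fixed class. For a heavily parameterized class, the limit may be approached only at unrealistic sample sizes. Our evaluators enumerate list sequences, and we make no claim of computational efficiency. The penalty is a worst case over $\mathcal D$, so particular distributions may cost less. We do not treat unbounded losses or calibration error, and we report no experiments.

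## Appendix B: Proofs

Unless stated otherwise, $C$ denotes a constant that depends only on $\phi$, $I$ and, where present, $g$.

### B.1 Codes for One Number

Let $|B|\ge2$, let $\mu$ have full support on $B$, and let $Z\sim\mu$. Call $\psi:B\to\mathbb R$ *feasible* if $\mathbb E_\mu\psi=0$ and $\|\mathbb E_\mu[\psi\mid\Pi]\|_{L^2(\mu)}\le1$ for every partition $\Pi$ of $B$ into at most $2^k$ intervals. Let $\Lambda(\mu)$ be the maximum of $\mathbb E[\psi(Z)Z]$ over feasible $\psi$.

**Lemma 1 (Duality).** *We have $V_k(B)=\sup_\mu\{\Lambda(\mu)^2-\operatorname{Var}_\mu Z\}$. For $k=1$, $\Lambda(\mu)=\int\sqrt{F_\mu(1-F_\mu)}$.*

*Proof.* Write $\bar z=\mathbb EZ$. Any code that is unbiased on $B$ and independent of $Z$ satisfies

$$\mathbb E(\xi(Z)-\bar z)^2=\operatorname{Var}_\mu Z+\sum_z\mu(z)\operatorname{Var}\xi(z). \tag{4}$$

Given its randomness, the code is constant on the cells of a partition. For feasible $\psi$, Cauchy–Schwarz therefore gives

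$$\mathbb E[\psi(Z)Z]=\mathbb E[\psi(Z)(\xi(Z)-\bar z)]\le\big(\mathbb E(\xi(Z)-\bar z)^2\big)^{1/2}.$$

Hence $V_k(B)\ge\Lambda(\mu)^2-\operatorname{Var}_\mu Z$.

For the converse, work in the space of mean-zero functions on $B$. Let $K$ be the convex hull of those functions of norm at most one that are measurable with respect to some $\Pi$. It is compact and symmetric. It spans the space, since it contains the centered threshold indicators. Its polar is the feasible set, so $\Lambda=\Lambda(\mu)$ is finite and attained, and $Z-\bar z\in\Lambda K$ by the bipolar theorem.

Write $Z-\bar z=\Lambda\sum_jp_ja_j(Z)$ as a convex combination of such functions. The code that returns $\bar z+\Lambda a_j(z)$ with probability $p_j$ is unbiased. By Equation 4, its $\mu$-average variance is at most $\Lambda^2-\operatorname{Var}_\mu Z$.

The finite variance vectors of unbiased codes form a convex subset of $\mathbb R^B$, because codes can be mixed. This set misses the open orthant $\{v:\max_zv_z<V_k(B)\}$. Separation gives a law $\mu_0$ under which every unbiased code has average variance at least $V_k(B)$. Mixing $\mu_0$ with the uniform law, with weight $\varepsilon$ on the latter, gives a full-support $\mu$ with $\Lambda(\mu)^2-\operatorname{Var}_\mu Z\ge(1-\varepsilon)V_k(B)$.

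Finally, let $k=1$ and $B=\{z_1<\dots<z_m\}$. The numbers $c_j=\mathbb E[\psi(Z)\mathbf 1\{Z>z_j\}]$, $j<m$, freely parameterize the mean-zero functions $\psi$. Feasibility reads $c_j^2\le F_\mu(z_j)(1-F_\mu(z_j))$, and the objective is $\sum_j(z_{j+1}-z_j)c_j$. ∎

The next lemma makes a code unbiased outside its list, at a small cost near the list.

**Lemma 2 (Extension).** *Let $A\subset I$ be nonempty and finite, $y\in\{0,1\}$ and $p\in(0,\frac12]$. With $k$ threshold queries, one can estimate $\phi_y(s)$ without bias for every $s\in I$, with variance at most*

$$V_k(\phi_y(A))+C\big(p+\operatorname{dist}(s,A)/p\big).$$

*Proof.* After an affine change, $z=\phi_y(s)$ ranges over $[0,1]$. Put $B=\phi_y(A)$, $V=V_k(B)$ and $d=\operatorname{dist}(z,B)\le C\operatorname{dist}(s,A)$. With $U$ uniform on $[0,1]$, the code $\mathbf 1\{z\ge U\}$ shows that $V\le1/4$. All thresholds below have continuous laws. Comparisons with $z$ are thus almost surely equivalent to threshold queries on $s$, whether $\phi_y$ increases or decreases.

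Draw a uniform cut in each gap between consecutive points of $B$, and let $\tilde z$ be the point of $B$ in the same cell as $z$. Then $\mathbb E\tilde z=z_0$, the projection of $z$ onto $[\min B,\max B]$. Also $\operatorname{Var}\tilde z\le d$ and $|z-z_0|\le d$.

Take an independent code $\xi$, unbiased on $B$, with variance at most $V+p$. Binary search among at most $2^k-1$ cuts computes $\xi(\tilde z)$. It has mean $z_0$ and second moment at most $z_0^2+d+V+p\le z^2+3d+V+p$.

The one-query statistic $\zeta=\mathbf 1\{\max B<U\le z\}-\mathbf 1\{z<U<\min B\}$ has mean $z-z_0$ and second moment at most $d$.

Return $\xi(\tilde z)/(1-p)$ with probability $1-p$, and $\zeta/p$ otherwise. The mean is $z$, and the variance is at most

$$\frac{z^2+3d+V+p}{1-p}+\frac dp-z^2\le V+5p+\frac{4d}p.\qquad∎$$

### B.2 Upper Bound in Theorem 1

The counting argument below adapts the disambiguation potential of Alon et al. (2021) to lists. Related multi-valued Sauer lemmas appear in Kerr and Li (2007) and Charikar and Pabbaraju (2023).

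**Lemma 3 (List cover).** *For every $\varepsilon>0$ there is a constant $C_{\mathcal F,\varepsilon}$ with the following property. For all $x_1,\dots,x_N$, there is a set $\mathcal L\subseteq\operatorname{Sh}(\mathcal F)^N$ with $\log|\mathcal L|\le C_{\mathcal F,\varepsilon}\log^2(N+1)$ such that every $f\in\mathcal F$ has some $\mathbf A=(A_1,\dots,A_N)\in\mathcal L$ with $\max_i\operatorname{dist}(f(x_i),A_i)\le\varepsilon$.*

*Proof.* **Choice of scale.** There is $\gamma\le\varepsilon/2$ such that every $\gamma$-shattered set lies in the $\varepsilon/2$-neighborhood of a shattered set. Otherwise, take $(1/n)$-shattered counterexamples $A^{(n)}$ and a subsequence converging in Hausdorff distance to a compact set $A^{(\infty)}$. A finite $\varepsilon/4$-net $A\subseteq A^{(\infty)}$ is $(1/n+d_H(A^{(n)},A^{(\infty)}))$-shattered for each $n$, so it is shattered. Its $\varepsilon/2$-neighborhood eventually contains $A^{(n)}$ along the subsequence, a contradiction.

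Fix a finite $\gamma$-net $\Sigma$ of $I$. Call a nonempty $A\subseteq\Sigma$ *forbidden* if it is not $\gamma$-shattered. There are finitely many such sets, so one length $D_0$ witnesses the failure for all of them.

**Potentials.** Let $G_0\subseteq\Sigma^N$ consist of the roundings of the vectors $(f(x_i))_i$, $f\in\mathcal F$. For $G\subseteq G_0$ and forbidden $A$, let $n_A(G,i)$ count the sets $E\subseteq\{i,\dots,N\}$ on which the restriction of $G$ contains $A^E$. Such sets have fewer than $D_0$ elements, so $n_A(G,i)\le(N+1)^{D_0}$. The empty set is counted exactly when $G\ne\emptyset$.

With $G_{i\to a}=\{h\in G:h_i=a\}$, we have

$$\sum_{a\in A}n_A(G_{i\to a},i+1)\le\big(|A|-\tfrac12\big)\,n_A(G,i). \tag{5}$$

Indeed, any set $E$ counted on the left is counted by $n_A(G,i)$. This suffices if $E$ occurs in at most $|A|-1$ terms. If it occurs in all $|A|$ terms, then $E\cup\{i\}$ is also counted by $n_A(G,i)$, and $|A|\le2(|A|-\frac12)$.

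**Building the lists.** Given $h\in G_0$, start with $G=G_0$ and process $i=1,\dots,N$. For each forbidden $A$, mark the smallest $a\in A$ that minimizes $n_A(G_{i\to a},i+1)$. Let $L_i$ be the set of points of $\Sigma$ left unmarked at this step. It is not forbidden, since every forbidden set contains a marked point. If $h_i\notin L_i$, record a *miss*, replace $G$ by $G_{i\to h_i}$, and reset $L_i=\{h_i\}$. In both cases $L_i$ contains $h_i$ and is $\gamma$-shattered.

The potentials never increase, and they stay at least one because $h\in G$. By Equation 5, each miss multiplies one of them by at most $1-1/(2|\Sigma|)$. There are at most $2^{|\Sigma|}$ potentials, so there are at most $b=O(\log(N+1))$ misses.

The pairs $(i,h_i)$ at the misses determine the whole sequence $(L_i)$. Hence at most $(N|\Sigma|+1)^b$ sequences arise. To finish, replace each $L_i$ by a fixed shattered set whose $\varepsilon/2$-neighborhood contains it. ∎

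We now construct the evaluator. Condition on the data, fix $p\in(0,\frac12]$, and apply Lemma 3 with $\varepsilon=p^2$.

**First stage.** Put each index in a pilot set $\mathcal P$ independently with probability $q=N^{-1/4}$. Query each pilot example at an independent uniform threshold. For $\mathbf A\in\mathcal L$, let

$$d(\mathbf A)=\frac1N\sum_i\operatorname{dist}(S_i,A_i).$$

Estimate each pilot term by Equation 2 with anchor $0$. Let $\widehat d(\mathbf A)$ be the sum of these estimates divided by $qN$, and let $\widehat{\mathbf A}$ minimize it.

The quantity $\widehat d(\mathbf A)$ is an average of $N$ independent variables bounded by $C/q$, and its mean is $d(\mathbf A)$. For $f\in\mathcal F$, Hoeffding's maximal inequality gives

$$\mathbb E\,d(\widehat{\mathbf A})\le\varepsilon+\frac Cq\sqrt{\frac{\log(2|\mathcal L|)}N}=\varepsilon+o(1), \tag{6}$$

uniformly in $f$ and the data.

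**Second stage.** For $i\notin\mathcal P$, estimate $\phi(S_i,Y_i)$ by Lemma 2 with the list $\widehat A_i$, using fresh randomness. For $i\in\mathcal P$, reuse the pilot answer in Equation 2, with a fixed anchor and with $\phi_y$ extended by constants outside $I$. Let $\widehat R$ be the average of the $N$ estimates.

The pilot errors are independent and centered. Given the first stage, so are the other errors. Thus $\mathbb E[\widehat R\mid\text{data}]=\widehat R_{\rm full}$ for every $f$. For $f\in\mathcal F$,

$$N\operatorname{Var}(\widehat R\mid\text{data})\le Cq+J_k(\mathcal F)+C\Big(p+\frac{p^2+o(1)}p\Big).$$

By the law of total variance, the same bound holds for $J_N$. Letting $p\to0$ slowly enough with $N$ proves the upper bound. ∎

### B.3 Lower Bound in Theorem 1

Singletons contribute zero to $J_k(\mathcal F)$, so fix a shattered set $A$ with $|A|\ge2$. Fix also a label $y$, a full-support law $\mu$ on $A$, and a function $\psi$ with $\mathbb E_\mu\psi=0$. Put $\delta=N^{-1/4}$, with $N$ large enough that $\delta\|\psi\|_\infty\le\frac12$. For $|\theta|\le\delta$, define

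$$\mu_\theta=(1+\theta\psi)\mu,\qquad R(\theta)=\mathbb E_{\mu_\theta}\phi_y,\qquad v(\theta)=\operatorname{Var}_{\mu_\theta}\phi_y.$$

In the *reduced experiment* there are no inputs, and the hidden scores $H_1,\dots,H_N$ are i.i.d. from $\mu_\theta$.

**Lemma 4 (Removing the inputs).** *Suppose that a $k$-query evaluator has $J_N\le J$ for all $f\in\mathcal F$ and all $\mathcal D$. For every $\eta>0$, the reduced experiment has a $k$-query evaluator $\widetilde R$ with*

$$N\,\mathbb E_\theta(\widetilde R-R(\theta))^2\le J+v(\theta)+\eta\qquad\text{for all }|\theta|\le\delta.$$

*If the original evaluator is $g$-passive, $\widetilde R$ can be taken $g$-passive.*

*Proof.* Clip $\widehat R$ to the convex hull of the range of $\phi$, which cannot increase its error. On an answer sequence for which it is undefined, let it stop and return a constant. We keep $N$ fixed and let $D\to\infty$. All $o(1)$ terms are uniform in $\theta$.

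Take $D$ inputs, and functions $f_h$ for $h\in A^D$, that witness $(1/D)$-shattering. For large $D$ these inputs are distinct, and we identify them with $\{1,\dots,D\}$.

Draw $h\sim\mu^D$. Use the classifier $f_h$, the label $Y=y$, and the input law proportional to $1+\theta\psi(h_x)$. Let $\mathbb P_0$ be the joint law at $\theta=0$, under which the inputs are uniform and independent of $h$. The joint law at $\theta$ has density

$$(1+\theta\bar\psi)^{-N}\prod_i\big(1+\theta\psi(h_{X_i})\big),\qquad\bar\psi=\frac1D\sum_x\psi(h_x),$$

with respect to $\mathbb P_0$. By the law of large numbers, $\bar\psi\to0$ in probability, and the risk and loss variance of $f_h$ converge in probability to $R(\theta)$ and $v(\theta)$. All these quantities are bounded. Averaging the hypothesis over $h$ therefore gives

$$N\,\mathbb E_0\Big[(\widehat R-R(\theta))^2\prod_i\big(1+\theta\psi(h_{X_i})\big)\Big]\le J+v(\theta)+o(1). \tag{7}$$

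**Step 1: quantizing the scores.** For each $x$, group the finitely many possible values $s$ of $f_h(x)$ according to two keys: the nearest point of $A$, and $\lceil D\,\mathbb P_0(f_h(x)\le s)\rceil$. Both keys are monotone in $s$, so each group is a run of consecutive values. Let $W_x$ be the smallest value in the group of $f_h(x)$. Then $W_x$ takes at most $|A|D$ values. It lies within $1/D$ of $h_x$, so it determines $h_x$.

Within a group, the values other than the smallest have total probability at most $1/D$. A threshold $t$ splits at most one group, so

$$\mathbb P_0\big(W_x<t\le f_h(x)\big)\le1/D.$$

Given the inputs and the seed, the evaluator is a decision tree with fewer than $2^{kN}$ query nodes, and this tree is independent of $h$. Replacing each score by $W_{X_i}$ thus changes the output with probability at most $2^{kN}/D$. Equation 7 remains valid after the replacement.

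**Step 2: decoupling the scores.** We use the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). Write $\mathsf H$ for entropy and $\mathsf I$ for mutual information. Draw further independent uniform inputs $X'_1,X'_2,\dots$, and set

$$\Gamma_j=(X'_l,W_{X'_l})_{l\le j},\qquad e_j=\mathsf H\big(W_{X'_{j+1}}\mid X'_{j+1},\Gamma_j\big).$$

By exchangeability, $e_j$ is nonincreasing, and $0\le e_j\le\log(|A|D)$. With $n=\lceil\sqrt D\rceil$, some $j\in\{0,N,\dots,(n-1)N\}$ satisfies $e_j-e_{j+N}\le\log(|A|D)/n$. Fix this $j$ and put $\Gamma=\Gamma_j$.

Define a second law $\widetilde{\mathbb P}_0$ as follows. Independently draw $\Gamma$ from its marginal, uniform inputs $X_i$, and values $H_i\sim\mu$. Then draw each $\widetilde W_i$ independently from $\kappa(\cdot\mid\Gamma,X_i,H_i)$, where

$$\kappa(\cdot\mid\Gamma,x,a)=\mathbb P_0(W_x\in\cdot\mid\Gamma,\ h_x=a).$$

When the conditioning event is null, let $\kappa$ be the point mass at $a$.

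Since $W_x$ determines $h_x$, the chain rule shows that the Kullback–Leibler divergence of the law of $(\Gamma,(X_i,W_{X_i})_i)$ from the law of $(\Gamma,(X_i,\widetilde W_i)_i)$ equals

$$\sum_{l=0}^{N-1}(e_j-e_{j+l})+\frac ND\sum_x\mathsf I(h_x;\Gamma).$$

The first term measures the dependence among the $N$ quantized scores given $\Gamma$ and the inputs. It is at most $N\log(|A|D)/n$. For the second, independence of the $h_x$ gives

$$\sum_x\mathsf I(h_x;\Gamma)\le\mathsf I(h;\Gamma)\le nN\log(|A|D).$$

Both terms therefore tend to zero.

The integrand of Equation 7 is now a bounded function of the seed and of $(X_i,W_{X_i})_i$. By Pinsker's inequality, the equation also holds under $\widetilde{\mathbb P}_0$. There, the product $\prod_i(1+\theta\psi(H_i))$ simply changes the law of the $H_i$ to $\mu_\theta$.

**Step 3: simulation.** In the reduced experiment, draw $\Gamma$ and the $X_i$ as part of the seed. Also draw independent values $\omega_{i,a}\sim\kappa(\cdot\mid\Gamma,X_i,a)$ for all $i$ and all $a\in A$. Run the original evaluator on the scores $\omega_{i,H_i}$.

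For large $D$, the map $a\mapsto\omega_{i,a}$ is increasing. Each requested answer therefore costs at most one threshold query to $H_i$. This evaluator has the required error for large $D$.

In the passive case, answer with $\mathbf 1\{H_i\ge T_i\}$ instead. This changes an answer only if $|T_i-H_i|\le1/D$, which has probability $o(1)$. ∎

The next bound is in the spirit of Barnes et al. (2020). Since $\phi_y$ is strictly monotone, we identify $A$ with $B=\phi_y(A)$.

**Lemma 5 (Information in the answers).** *If $\psi$ is feasible, the seed and answers of any $k$-query evaluator in the reduced experiment have Fisher information $\mathcal I(\theta)\le N/(1-\delta\|\psi\|_\infty)$.*

*Proof.* Condition on the seed. At any time, the vectors $(H_i)$ consistent with the answers form a product $\prod_iE_i$ of intervals of $A$. The derivative of the log-likelihood is thus $\sum_iM_i$, where

$$M_i=\mathbb E_\mu[\psi\mathbf 1_{E_i}]/\mu_\theta(E_i).$$

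Each $M_i$ evolves as a martingale started at zero, and each query changes only one of them. Their final values are therefore orthogonal.

Now fix all $H_l$ with $l\ne i$. Only queries to example $i$ can then branch, so the final $E_i$ is the cell of $H_i$ in a fixed partition $\Pi$ into at most $2^k$ intervals. Hence

$$\mathbb E_\theta M_i^2\le\max_\Pi\sum_{E\in\Pi}\frac{\mathbb E_\mu[\psi\mathbf 1_E]^2}{\mu_\theta(E)}\le\frac1{1-\delta\|\psi\|_\infty}.\qquad∎$$

**Completing the proof.** We apply the van Trees inequality (Gill and Levit, 1995) with the prior $\delta^{-1}\cos^2(\pi\theta/(2\delta))$ on $[-\delta,\delta]$, whose information is $\pi^2/\delta^2$. Since $R(\theta)$ is affine with slope $\mathbb E_\mu[\psi\phi_y]$, it gives

$$\sup_{|\theta|\le\delta}\mathbb E_\theta(\widetilde R-R(\theta))^2\ge\frac{\mathbb E_\mu[\psi\phi_y]^2}{\sup_\theta\mathcal I(\theta)+\pi^2/\delta^2}. \tag{8}$$

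Choose a feasible $\psi$ attaining $\Lambda(\mu)$. We have $\delta^{-2}=\sqrt N$ and $\sup_{|\theta|\le\delta}v(\theta)\to\operatorname{Var}_\mu\phi_y$. Lemmas 4 and 5 then yield

$$\liminf_{N\to\infty}J^\star_{N,k}(\mathcal F)\ge\Lambda(\mu)^2-\operatorname{Var}_\mu\phi_y.$$

Take the supremum over $\mu$ using Lemma 1, and then over $A$ and $y$. ∎

### B.4 Proof of Theorem 2

**Lemma 6 (Size of shattered sets).** *$\mathcal F$ is agnostically $r$-list learnable if and only if every shattered set has at most $r$ elements.*

*Proof.* Suppose that a shattered set has $r+1$ points and minimum gap $4\gamma$. Its midpoints witness $(\gamma,r)$-fat-shattering of arbitrarily long sequences.

Conversely, suppose that all shattered sets have at most $r$ points. Apply Lemma 3 with $\varepsilon=\gamma/2$ to a $(\gamma,r)$-fat-shattered sequence of length $D$. Values in different intervals differ by at least $2\gamma$, so they cannot be $\varepsilon$-close to the same list element. Each member of $\mathcal L$ thus accounts for at most $r^D$ patterns, and

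$$(r+1)^D\le r^D\exp\big(C_{\mathcal F,\varepsilon}\log^2(D+1)\big).$$

This bounds $D$. The Fact of Section 2.3 completes the proof. ∎

**Part 1.** If $|B|\le2^k$, a deterministic code is exact and $V_k(B)=0$. If $|B|>2^k$ and its minimum gap is $a$, every partition gives two points of $B$ the same output. Then $\sum_{z\in B}(\xi(z)-z)^2\ge a^2/2$, so $V_k(B)>0$. Theorem 1 and Lemma 6 give the claim.

**Part 2.** Suppose that all shattered sets are singletons. Draw every threshold from $g$, and run the first stage of Appendix B.2 with $g$ in Equation 2. Equation 6 still holds.

For $i\notin\mathcal P$, use Equation 2 anchored at the unique point of $\widehat A_i$. This anchor is independent of $T_i$. The estimate is therefore unbiased given the first stage, with variance at most $C\operatorname{dist}(S_i,\widehat A_i)$. The penalty is at most $C\varepsilon+o(1)$, and $\varepsilon$ is arbitrary.

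Suppose instead that a set $\{a<b\}$ is shattered. Take $\mu$ uniform on it, with $\psi(a)=-1$ and $\psi(b)=1$. Let $\pi_0=\int_a^bg$, so that $0<\pi_0<1$. In the reduced experiment, a query reveals $H_i$ if $T_i\in(a,b]$ and reveals nothing otherwise. Hence $\mathcal I(\theta)=N\pi_0/(1-\theta^2)$. By Lemma 4 and Equation 8, the limit inferior of the passive minimax penalty is at least

$$\frac{(\phi_y(b)-\phi_y(a))^2}4\Big(\frac1{\pi_0}-1\Big)>0.\qquad∎$$

### B.5 Proof of Theorem 3

Condition on the data. Fix $\varepsilon\le1/20$, put $\rho=10\varepsilon$, and take $\mathcal L$ from Lemma 3. By Lemma 6, each list has at most two points. Let $\mathbf A^\star\in\mathcal L$ cover the true scores within $\varepsilon$, and define

$$m(\mathbf A)=\#\{i:\operatorname{dist}(S_i,A_i)>\rho\}.$$

Draw and query the pilot set as in Appendix B.2. We now select the lists by pairwise tests, following the principle of Birgé (2006).

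**Lemma 7 (Accurate lists).** *From the pilot answers, one can select $\widehat{\mathbf A}\in\mathcal L$ with $\mathbb E\,m(\widehat{\mathbf A})^2=o(N)$, uniformly in $f\in\mathcal F$ and the data.*

*Proof.* Given two lists $A$ and $A'$, sort $A\cup A'$ and split it into clusters at the gaps larger than $3\varepsilon$. Each cluster has diameter at most $9\varepsilon$. Its *block* is its convex hull enlarged by $\varepsilon$, so distinct blocks are more than $\varepsilon$ apart.

Let $u=-1$ on blocks that meet only $A$, $u=1$ on blocks that meet only $A'$, and $u=0$ on shared blocks. Interpolate linearly between blocks and extend by constants. If two blocks are shared, they contain all the points of both lists, and $u\equiv0$.

Let $\tau_{A,A'}$ be the anchored estimator of $u$. Its anchor is the smallest point of $A\cup A'$ in a shared block, or $0$ if there is none. Then $\tau_{A',A}=-\tau_{A,A'}$ and $|\tau_{A,A'}|\le\beta:=1+2/\varepsilon$. When $\operatorname{dist}(s,A)\le\varepsilon$, there are two cases.

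- If $s$ is in a shared block, then $\tau_{A,A'}=0$ almost surely and $\operatorname{dist}(s,A')\le\rho$.
- Otherwise $\mathbb E\tau_{A,A'}=-1$. With $\lambda=1/(2\beta^2)$, this gives $\mathbb Ee^{\lambda\tau_{A,A'}}\le1-\lambda+\lambda^2\beta^2=1-\lambda/2$.

Let $\Delta(\mathbf A,\mathbf A')=\sum_{i\in\mathcal P}\tau_{A_i,A_i'}$, where the $i$th term uses the answer on example $i$. By independence,

$$\mathbb E\exp\big(\lambda\Delta(\mathbf A^\star,\mathbf A)\big)\le\exp\big(-\lambda q\,m(\mathbf A)/2\big).$$

Put $t_N=\lambda^{-1}\log(N^2|\mathcal L|)$. By Markov's inequality and a union bound, with probability at least $1-N^{-2}$,

$$\Delta(\mathbf A^\star,\mathbf A)\le t_N-q\,m(\mathbf A)/2\qquad\text{for all }\mathbf A\in\mathcal L.$$

Let $\widehat{\mathbf A}$ minimize $\max_{\mathbf A'}\Delta(\cdot,\mathbf A')$. On this event, antisymmetry gives

$$\frac q2m(\widehat{\mathbf A})-t_N\le\Delta(\widehat{\mathbf A},\mathbf A^\star)\le\max_{\mathbf A'}\Delta(\mathbf A^\star,\mathbf A')\le t_N.$$

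Thus $m(\widehat{\mathbf A})\le4t_N/q=O(N^{1/4}\log^2N)$. The complementary event contributes at most one to $\mathbb E\,m(\widehat{\mathbf A})^2$. ∎

**Part 1.** By linearity, assume $\|\varphi\|\le1$. For example $i$, let $u=\varphi(\cdot,Y_i)$, extended by constants outside $I$. Thresholds outside $[0,1]$ have known answers. On pilot examples, use Equation 2 with anchor $0$. On each other example, write $\widehat A_i=\{a,b\}$ with $a\le b$, and proceed as follows.

- If $b-a\le2\rho$, draw $T$ uniformly from $[a-\rho,b+\rho]$ and use Equation 2 with anchor $a$.
- Otherwise let $c=(a+b)/2$. With probability $1-\rho$, query $c$ and return $u(s_1)/(1-\rho)$, where $s_1=b-\rho$ if $S_i\ge c$ and $s_1=a+\rho$ if not. With probability $\rho$, draw $T$ uniformly from $[a-\rho,a+\rho]\cup[b-\rho,b+\rho]$ and return
$$4u'(T)\big(\mathbf 1\{S_i\ge T\}-\mathbf 1\{c\ge T\}\big).$$

Let $\widehat P_N\varphi$ be the average of the $N$ outputs. The thresholds depend on neither $\varphi$ nor the labels. Each output is linear in $\varphi$ and bounded by $4$.

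Suppose that $\operatorname{dist}(S_i,\widehat A_i)\le\rho$. In the first case, the output is unbiased and lies within $4\rho$ of $u(a)$. In the second, its mean is $u(s_1)+\int_{s_1}^{S_i}u'=u(S_i)$, and it lies within $4\rho$ of $u(S_i)$ with probability at least $1-\rho$. In both cases its variance is at most $C\rho$.

Each of the remaining second-stage examples, at most $m(\widehat{\mathbf A})$ in number, has bounded bias and variance. The second-stage outputs are independent given the first stage, and the pilot errors are centered with total variance at most $CqN$. Therefore

$$N\,\mathbb E(\widehat P_N\varphi-P_N\varphi)^2\le C\Big(q+\rho+\frac{\mathbb E\,m(\widehat{\mathbf A})^2}N\Big)=C\rho+o(1).$$

Letting $\varepsilon\to0$ slowly enough with $N$ proves Part 1.

**Part 2.** Let $G(\alpha)=(\widehat P_N-P_N)\ell_\alpha$ on the interval $[\alpha_0,\alpha_1]$. Both functionals are finite linear combinations of values of $\varphi$ and $\partial_s\varphi$, so they commute with $\partial_\alpha$. Since the logits are bounded, $\|\partial_\alpha\ell_\alpha\|$ and $\|\partial_\alpha^2\ell_\alpha\|$ are bounded uniformly in $\alpha$. Part 1 then gives

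$$\mathbb E\sup_\alpha|G'(\alpha)|\le\mathbb E|G'(\alpha_0)|+\int_{\alpha_0}^{\alpha_1}\mathbb E|G''(\alpha)|\,d\alpha=o(N^{-1/2}).$$

With $z_i=\sigma^{-1}(S_i)$, the probability-access objective has second derivative

$$\frac1N\sum_iz_i^2\sigma'(\alpha z_i)\ge\nu_N:=\frac{c_0}N\sum_iz_i^2$$

for a constant $c_0>0$. Because $\mathbb P(S\ne1/2)>0$, $\nu_N$ converges in probability to a positive limit. Strong convexity and the optimality of the two minimizers give

$$\frac{\nu_N}2(\widehat\alpha_{\rm 1bit}-\widehat\alpha_{\rm full})^2\le G(\widehat\alpha_{\rm full})-G(\widehat\alpha_{\rm 1bit})\le|\widehat\alpha_{\rm 1bit}-\widehat\alpha_{\rm full}|\,\sup_\alpha|G'(\alpha)|.$$

Hence $\widehat\alpha_{\rm 1bit}-\widehat\alpha_{\rm full}=o_{\mathbb P}(N^{-1/2})$. ∎
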